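# Late-Phase Analysis of SGD under Expected Smoothness: Strong Growth, Neural Collapse and the $K-1$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected smoothness (ES) condition bounds the second moment of a stochastic gradient by $2A(f-f^\star)+B\|\nabla f\|^2+C$. Kawamoto and Iiduka observed that, late in the training of a deep classifier, the fitted $A$ and $C$ decay while $B$ levels off. We study when this happens and at what value. We consider smooth networks of any depth whose features are normalized before a linear classifier, trained on cross-entropy by stochastic gradient descent (SGD) with a constant step size $\eta$. Let $\rho_k$ be the strong growth ratio at step $k$. For runs that separate the data and keep a uniformly regular feature map, we prove three almost sure results.

1. The ratio satisfies $\rho_k=O(\log^2k)$.
2. If the tangent kernel and the classifier stay away from singular matrices, then SGD converges to neural collapse. For $K$ balanced classes, $\rho_k\to K-1$ and the loss is asymptotic to $(K-1)^2/(K\eta k)$, whatever the data, architecture and sampling scheme.
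3. If the classifier is well conditioned and collapse fails, then $\rho_k$ has order $\log^2k$ at most iterations, so no strong growth constant exists.

We verify all hypotheses of the second result on an open set of initial points for every such network with a wide last hidden layer. The main tool is an inequality showing that the simplex spanned by the class vectors gains normalized volume unless the features have collapsed or the gradient noise is large.

## 1 Introduction

### 1.1 Background

**Noise models.** Let $f=\frac1n\sum_if_i$, and let $\nabla f_v$ be an unbiased stochastic gradient. The ES condition of Khaled and Richtárik [8] is

$$\mathbb E_v\|\nabla f_v(x)\|^2\le 2A(f(x)-f^\star)+B\|\nabla f(x)\|^2+C. \tag{1}$$

The case $A=C=0$ is the strong growth condition. Under it, SGD attains the rates of full gradient descent up to a factor depending on $B$ [15, 16]. For single-sample gradients, the best such $B$ at $x$ is the *strong growth ratio*

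$$\rho(x)=\frac{\frac1n\sum_i\|\nabla f_i(x)\|^2}{\|\nabla f(x)\|^2}\ge1 .$$

The number $\rho-1$ is the simple gradient noise scale, which McCandlish et al. [11] use to predict the largest useful batch size.

**Two phases of training.** Kawamoto and Iiduka [7] fitted (1) along the training of a residual network. The terms with $A$ and $C$ dominated at first and then decayed, while $B$ rose to a plateau. Four sampling schemes gave almost the same loss curve.

**Neural collapse.** Papyan, Han and Donoho [13] found another late-phase regularity. The features of each class merge into one point, these points form a regular simplex, and the classifier aligns with them. We show that, for normalized networks, this phenomenon governs the plateau of $B$. Table 1 lists the resulting limits.

**Table 1.** Limits for $K$ balanced classes and (expected) batch size $\tau$, under the hypotheses of Theorem 3.

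| Uniform sampling scheme | $\lim\mathbb E_v\Vert\nabla f_v(x_k)\Vert^2/\Vert\nabla f(x_k)\Vert^2$ | $\lim\eta kf(x_k)$ |
|---|---|---|
| Single sample | $K-1$ | $(K-1)^2/K$ |
| With replacement | $1+\frac{K-2}{\tau}$ | $(K-1)^2/K$ |
| Independent | $1+\frac{(K-1)(n-\tau)}{\tau n}$ | $(K-1)^2/K$ |
| $\tau$-nice | $1+\frac{(K-2)(n-\tau)}{\tau(n-1)}$ | $(K-1)^2/K$ |

### 1.2 Motivation

**Limitation 1: global constants do not describe the late phase.** The constants computed in [7, 8] have $B\le1$ and put the noise into $A$ and $C$. The experiments in [7] show the opposite pattern. They leave open whether the plateau of $B$ is permanent and what sets its height.

**Limitation 2: strong growth is usually assumed.** Where it has been verified, as for the squared hinge loss on separable data [16], the constant is proportional to the number of samples. Such a constant gives SGD no advantage over full gradients.

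**Our motivation.** We want the value of $\rho$ at the points that SGD visits. This depends on the geometry that SGD selects, so we must determine that geometry as well.

### 1.3 Contributions

- We prove that the late phase satisfies strong growth up to a factor $\log^2k$ (**Theorem 1**).
- We prove that a bounded ratio forces neural collapse when the smallest nontrivial singular value of the classifier diverges. No assumption on the expressiveness of the network is needed. Without collapse, the order $\log^2k$ is attained for well-conditioned classifiers (**Theorem 2**).
- For overparameterized networks, we prove that SGD collapses and compute the limits of $\rho(x_k)$ and $kf(x_k)$ for all class sizes (**Theorem 3**). For balanced classes, the limit of $\rho$ does not depend on $n$.
- We show that all trajectory hypotheses of Theorem 3 hold with high probability on an open set of initial points (**Theorem 4**).

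## 2 Stochastic Minimization Problem and Assumptions

Norms are Euclidean or Frobenius. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$. The letter $M$ denotes a constant that may change from line to line. It may depend on the run, but never on the iteration.

**Stochastic Minimization Problem.** There are $n$ samples with labels $y_i\in\{1,\dots,K\}$, where $K\ge2$. Class $y$ contains $n_y\ge1$ samples. The parameter is $x=(W,\theta)$. The classifier $W\in\mathbb R^{K\times p}$, $p\ge2$, has rows $w_y$, and the feature of sample $i$ is a unit vector $z_i(\theta)\in\mathbb R^p$. We minimize

$$f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\log\Big(1+\sum_{y\ne y_i}e^{-h_{iy}}\Big),\qquad h_{iy}=\langle w_{y_i}-w_y,z_i(\theta)\rangle .$$

For an arbitrary constant $\eta>0$, SGD is

$$x_{k+1}=x_k-\eta\nabla f_{v_k}(x_k),\qquad f_v=\frac1n\sum_iv_if_i . \tag{2}$$

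The mean of the rows of $W$ does not affect the loss and is not changed by (2). We therefore work in the subspace $W=\Pi W$. Write

$$R=\|W\|,\qquad \mu=\min_{i,\,y\ne y_i}h_{iy},\qquad \sigma=\text{the $(K-1)$-th largest singular value of }W,$$

with $\sigma=0$ if $p<K-1$.

**Assumption 1 (Smooth normalized features).** Each $z_i$ is $C^3$ on an open set $\Theta$, and its Jacobian $J_i(\theta)$ maps onto $z_i(\theta)^\perp$.

This concerns one sample at a time. It holds if $z_i=u_i/\|u_i\|$, where $u_i\ne0$ is the output of a smooth network with a trainable output bias. GELU activations, attention and residual connections are allowed. A fixed gain in the normalization only rescales $x$ and $\eta$, and leaves $\rho$ unchanged.

**Assumption 2 (Unbiasedness).** The vectors $v_k$ are nonnegative and uniformly bounded. There is an integer $b\ge1$ such that, whenever $b$ divides $k$, the conditional mean of $v_k+\dots+v_{k+b-1}$ given the past is $b\mathbf 1$.

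The schemes in Table 1 have $b=1$. Random reshuffling with $\tau$ dividing $n$ has $b=n/\tau$. Both assumptions are in force throughout.

For $\Lambda\ge1$, let $\Theta_\Lambda$ consist of those $\theta$ for which, for every $i$,

- the ball of radius $1/\Lambda$ about $\theta$ lies in $\Theta$, and the first three derivatives of $z_i$ are bounded by $\Lambda$ on it;
- $\|J_i(\theta)^\top u\|\ge\|u\|/\Lambda$ for all $u\perp z_i(\theta)$.

Every compact subset of $\Theta$ lies in some $\Theta_\Lambda$.

**Definition 1 (Late phase).** Let $\mathcal E$ be the event that, for some $\Lambda$ and $\delta>0$, all $\theta_k$ lie in $\Theta_\Lambda$, and $\mu\ge\delta R$ along a subsequence on which $R\to\infty$.

To measure overparameterization, let $\lambda(\theta)\ge0$ be the largest number such that

$$\Big\|\sum_iJ_i^\top u_i\Big\|^2\ge\lambda^2\sum_i\|u_i\|^2\qquad\text{for all }u_i\perp z_i .$$

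Thus $\lambda^2$ is the smallest eigenvalue of the tangent kernel of the features.

**Definition 2 (Neural collapse).** A classifier $W\ne0$ and features $(z_i)$ are *collapsed* if

$$z_i=\sqrt K\,w_{y_i}/R\quad\text{for all }i,\qquad \langle z_i,z_l\rangle=-\tfrac1{K-1}\quad\text{whenever }y_i\ne y_l .$$

We call $\theta$ collapsed if this holds for some $W$. A run *collapses* if the errors in these identities tend to zero.

### 2.1 The Second Moment

Put $F=-\log f$ and $S=F-\log n-2$. The soft margin of class $y$ is the concave function

$$\Phi_y(z)=-\log\sum_{y'\ne y}e^{-\langle w_y-w_{y'},z\rangle}.$$

Let $\phi_i=\Phi_{y_i}(z_i)$. The numbers $P_{iy}=e^{\phi_i-h_{iy}}$, $y\ne y_i$, form a probability vector. Define

$$r_i=e_{y_i}-\sum_{y\ne y_i}P_{iy}e_y,\qquad q_i=\frac{1-e^{-f_i}}{nf}=\frac{e^{-\phi_i-f_i}}{nf}.$$

Then $r_i\perp\mathbf 1$ and $\frac K{K-1}\le\|r_i\|^2\le2$. The weight $q_i$ is essentially the share of sample $i$ in the loss. Split the gradient of the soft margin into normal and tangential parts:

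$$\nabla\Phi_{y_i}(z_i)=W^\top r_i=m_iz_i+t_i,\qquad t_i\perp z_i. \tag{3}$$

Differentiation gives $-\nabla f_i=nfq_i\,(r_iz_i^\top,\;J_i^\top t_i)$. With $G=\|\nabla F\|^2$, it follows that

$$\nabla_WF=\sum_iq_ir_iz_i^\top,\qquad g:=\nabla_\theta F=\sum_iq_iJ_i^\top t_i,\qquad \rho=\frac nG\sum_iq_i^2\big(\|r_i\|^2+\|J_i^\top t_i\|^2\big). \tag{4}$$

Set $T=\sum_iq_i\|t_i\|$. For $\theta\in\Theta_\Lambda$, (4) gives

$$T^2/\Lambda^2\le\rho G\le M(1+R^2). \tag{5}$$

The ratio $\rho$ determines the mini-batch second moments. The following identities are computed in [7, Appendix C].

**Proposition 1 (Common sampling schemes).** For uniform sampling with replacement, independent sampling and $\tau$-nice sampling, the ratio $\mathbb E_v\|\nabla f_v\|^2/\|\nabla f\|^2$ equals, respectively,

$$1+\frac{\rho-1}\tau,\qquad 1+\frac{(n-\tau)\rho}{\tau n},\qquad 1+\frac{(n-\tau)(\rho-1)}{\tau(n-1)} .$$

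### 2.2 The Margin

The next two lemmas are proved in Appendix A.

**Lemma 1.** If $f$ is small enough, then $1-nf\le\sum_iq_i\le1$ and

$$S\le\phi_i\le m_i,\qquad S\le\mu\le S+M,\qquad S\le\sum_iq_im_i\le S+M. \tag{6}$$

Moreover, for every unit vector $z$,

$$\Phi_{y_i}(z)\le\phi_i-\frac{m_i}2\|z-z_i\|^2+\langle t_i,z-z_i\rangle\le\phi_i+\frac{\|t_i\|^2}{2S}. \tag{7}$$

**Lemma 2.** Let $\gamma_*=\sqrt K/(K-1)$. For $W\ne0$ we have $\mu\le\gamma_*R$, with equality exactly at collapse. At collapse,

$$WW^\top=\frac{R^2}{K-1}\Pi,\qquad Wz_i=\gamma_*R\,\Pi e_{y_i}. \tag{8}$$

A run collapses if and only if $\mu/R\to\gamma_*$.

For a function $\Psi$ of $x$, write $\dot\Psi=\langle\nabla\Psi,\nabla F\rangle$. Define

$$\Gamma=\frac SR,\qquad \Delta=\gamma_*-\Gamma,\qquad \beta=\dot R=\frac1R\sum_iq_im_i,\qquad \zeta=\sqrt{G-\beta^2}.$$

Here $\Gamma$ is a normalized margin, and $\zeta$ is the norm of the part of $\nabla F$ orthogonal to $(W,0)$. In particular $\|g\|\le\zeta$. For small $f$, the two lemmas give $\Delta\ge0$ and

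$$\Gamma\le\beta\le\Gamma+\frac MR,\qquad \dot\Gamma=\frac{G-\Gamma\beta}R\ge\frac{\zeta^2}R. \tag{9}$$

## 3 Main Result

The link between noise and collapse is the normalized log-volume of the simplex with vertices $w_1,\dots,w_K$. Up to an additive constant it equals

$$\mathcal V(W)=\sum_{l=1}^{K-1}\log\frac{\sigma_l(W)}R\le0,$$

where the $\sigma_l$ are the singular values.

**Lemma 3 (Volume inequality).** If $f$ is small enough and $\sigma>0$, then

$$(K-1)(\gamma_*^2-\Gamma^2)\le S\,\dot{\mathcal V}+\frac{\sqrt2\,T}\sigma+\frac MS. \tag{10}$$

Moreover, with $W^+$ the pseudoinverse,

$$R\,|\dot{\mathcal V}|\le\zeta\sqrt{R^2\|W^+\|^2-(K-1)^2}. \tag{11}$$

*Proof.* We have $\nabla\mathcal V=(W^+)^\top-(K-1)W/R^2$. This matrix is orthogonal to $W$ and has squared norm $\|W^+\|^2-(K-1)^2/R^2$, which proves (11).

Since $WW^+=\Pi$ and $r_i\perp\mathbf 1$, equation (3) gives

$$\|r_i\|^2=\langle W^\top r_i,W^+r_i\rangle=m_i\langle z_i,W^+r_i\rangle+\langle t_i,W^+r_i\rangle .$$

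By (4), therefore,

$$\langle (W^+)^\top,\nabla_WF\rangle=\sum_iq_i\frac{\|r_i\|^2-\langle t_i,W^+r_i\rangle}{m_i}\ge\frac K{K-1}\sum_i\frac{q_i}{m_i}-\frac{\sqrt2\,T}{\sigma S}.$$

Cauchy–Schwarz and Lemma 1 give

$$\sum_i\frac{q_i}{m_i}\ge\frac{(\sum_iq_i)^2}{\sum_iq_im_i}\ge\frac{1-M/S}S .$$

The remaining term of $S\dot{\mathcal V}$ is $-(K-1)\Gamma\beta$, which is at least $-(K-1)\Gamma^2-M/S$ by (9). Finally, $\frac K{K-1}=(K-1)\gamma_*^2$. ∎

We next pass from such inequalities to SGD. Let $\bar x_j=x_{bj}$ and $a_j=b\eta f(\bar x_j)$. Call $\Psi$ *moderate at* $x$ if it is $C^2$ on the ball of radius $1/R$ about $x$, with first and second derivatives bounded by $R^{10}$. If $\Psi$ is moderate at $\bar x_j$, define $\mathrm{err}_j(\Psi)$ by

$$\Psi(\bar x_{j+1})-\Psi(\bar x_j)=a_j\dot\Psi(\bar x_j)+\mathrm{err}_j(\Psi). \tag{12}$$

Otherwise set $\mathrm{err}_j(\Psi)=0$.

**Lemma 4 (One-step expansion).** Fix $\Lambda$ and $\delta>0$, let $R_0$ be large, and put

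$$\mathcal U=\{x:\theta\in\Theta_\Lambda,\ \Gamma\ge\delta,\ R\ge R_0\}.$$

Let $j_0$ be a stopping time with $\bar x_{j_0}\in\mathcal U$, and let $j_1\le\infty$ be the next exit time from $\mathcal U$. Conditionally on the past at $j_0$, the following hold.

(a) For $j_0\le j<j_1$, the iterates of block $j$ stay within $O(a_jR)=O(Re^{-\delta R})$ of $\bar x_j$, and $R$ does not decrease. The functions $F$, $G$, $R$ and $\Gamma$ are moderate at $\bar x_j$. Almost surely, $R\to\infty$ if $j_1=\infty$.

(b) For each $\Psi$, the series $\sum_{j_0\le j<j_1}\mathrm{err}_j(\Psi)$ converges almost surely. With probability at least $1-e^{-\delta R_0/4}$, all its partial sums lie in $[-1/R_0,1/R_0]$.

*Proof.* Let $x=\bar x_j\in\mathcal U$, so that $f(x)=O(e^{-\delta R})$. On the ball of radius $1/R$ about $x$, the margins $h_{iy}$ change by $O(1)$. The first three derivatives of $f_i$ with respect to the margins are $O(f_i)$. Hence the derivative of $f_i$ of order $l\le3$ with respect to $x$ is $O(f(x)R^l)$ on this ball. This proves the displacement bound and the claims of moderateness.

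All margins are positive on the ball, so $\langle W,-\nabla_Wf_v\rangle\ge0$. Thus $R$ does not decrease.

Replacing each gradient in the block by its value at $\bar x_j$ gives

$$\bar x_{j+1}-\bar x_j=a_j\nabla F(\bar x_j)+a_j\xi_j+O(a_j^2R^3).$$

Here $\|\xi_j\|=O(R)$, and $\xi_j$ has conditional mean zero by Assumption 2. By Taylor's formula, $\mathrm{err}_j(\Psi)$ is a martingale difference of size $O(a_jR^{11})$ plus a term of size $O(a_j^2R^{13})$.

Now take $\Psi_0=e^{-\delta R/2}$. Its first two derivatives are $O(\Psi_0)$, and $\dot\Psi_0\le-\frac{\delta^2}2\Psi_0$ by (9). For large $R_0$, its conditional expected increment is therefore at most $-\frac{\delta^2}4a_j\Psi_0$. Since $a_jR^{22}\le\Psi_0$ on $\mathcal U$, we obtain

$$\mathbb E\sum_{j_0\le j<j_1}a_j^2R(\bar x_j)^{22}\le\mathbb E\sum_{j_0\le j<j_1}a_j\Psi_0(\bar x_j)\le Me^{-\delta R_0/2}.$$

Part (b) follows from $L^2$ martingale convergence and the inequalities of Doob and Markov. If $j_1=\infty$ and $R$ stays bounded, then $a_j\Psi_0(\bar x_j)$ is bounded below. By the last display, this has probability zero. ∎

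In the theorems, the subscript $k$ means evaluation at $x_k$. In sums and estimates over blocks, the subscripts $j,l,u$ mean evaluation at $\bar x_j,\bar x_l,\bar x_u$. A set $\mathcal N$ of positive integers has *logarithmic density one* if $\sum_{k\in\mathcal N,\,k\le N}1/k\sim\log N$.

**Theorem 1 (The late phase).** Almost surely on $\mathcal E$, the ratio $\mu_k/R_k$ converges to some $\gamma\in(0,\gamma_*]$, and

$$\log\frac1{f(x_k)}\sim\gamma R_k\sim\log k,\qquad \limsup_k\eta kf(x_k)\le\gamma^{-2},\qquad \rho_k=O(\log^2k).$$

Let $D_k$ be the diameter of the features of the class that contains a sample of largest loss. Along a set $\mathcal N$ of logarithmic density one,

$$\zeta_k\to0\qquad\text{and}\qquad \rho_k\ge(D_k\log k)^2/M.$$

*Proof.* **Step 1: trapping.** The event $\mathcal E$ is a countable union of events on which all $\theta_k\in\Theta_\Lambda$ and $\mu\ge3\delta R$ at arbitrarily large $R$. Fix one of them.

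At such an iterate the gradients are exponentially small, so the next block starts with $\Gamma\ge2\delta$. Hence, for every large $R_0$, there is a first $j_0$ with $\bar x_{j_0}\in\mathcal U$ and $\Gamma\ge2\delta$. By (9) and Lemma 4, $\Gamma\ge2\delta-1/R_0$ up to and including time $j_1$, outside an event of probability at most $e^{-\delta R_0/4}$. On our event this forces $j_1=\infty$.

Let $R_0\to\infty$. Almost surely on $\mathcal E$, the run eventually stays in some $\mathcal U$, $R$ increases to infinity, and the errors in (12) form a convergent series for each of the finitely many $\Psi$ used below. By Lemma 4(a), the quantities $F$, $R$, $\sigma$, $\zeta$, $T$ and $\rho$ change by $o(1)$ within a block. It therefore suffices to study $\bar x_j$.

**Step 2: the margin.** Since $\Gamma\le\gamma_*$, equations (9) and (12) show that $\Gamma_j$ has a limit $\gamma>0$ and that

$$\sum_j\frac{a_j\zeta_j^2}{R_j}<\infty. \tag{13}$$

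By (6) and (9), $\mu/R$ and $\beta$ also tend to $\gamma$. Put $\alpha_j=\sum_{l<j}a_l$. Applying (12) to $R$ gives $R_j\sim\gamma\alpha_j$. Hence $F_j\sim\gamma^2\alpha_j\to\infty$ and $\sum_ja_j/R_j=\infty$.

**Step 3: the loss.** For $k=bj$ we have

$$\eta kf(x_k)=ja_j=\sum_{l<j}a_le^{-(F_j-F_l)},\qquad F_j-F_l=\sum_{l\le u<j}a_uG_u+o(1), \tag{14}$$

where $o(1)\to0$ as $l\to\infty$, uniformly in $j>l$. Since $G\ge\beta^2\to\gamma^2$, comparison with $\int_0^\infty e^{-\gamma^2s}ds$ gives $\limsup_jja_j\le\gamma^{-2}$.

This implies both $F_j\ge\log j-M$ and $\gamma^2\alpha_j\le(1+o(1))\log j$. Thus $F_j\sim\gamma^2\alpha_j\sim\log j$. The upper bound on $\rho$ follows from (5).

**Step 4: typical iterations.** Kronecker's lemma and (13) give $\sum_{l<j}a_l\zeta_l^2=o(\alpha_j)$. So $\zeta_j\to0$ along a set of blocks of density one for the weights $a_j$. Since $1/j\ge(\gamma^2-o(1))a_j$ and $\gamma^2\alpha_j\sim\log j$, the iterations in these blocks form a set $\mathcal N$ of logarithmic density one. On it, $G\to\gamma^2$.

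Let sample $i$ have the largest loss, so that $q_i\ge1/(2n)$. Every feature $z$ of its class satisfies $\Phi_{y_i}(z)\ge\phi_i$. By (7), $\|z-z_i\|\le2\|t_i\|/S$. Hence $D_k\le8nT/S$, and (5) gives the lower bound on $\rho_k$. ∎

Theorem 1 needs no rank condition, and it already shows that small noise makes the hardest class collapse. The volume inequality gives collapse of all classes, together with the simplex geometry.

**Theorem 2 (Strong growth forces collapse).** Almost surely on $\mathcal E$:

(i) If $\sigma_k^2/\rho_k\to\infty$, then the run collapses. In particular, it collapses if $\rho_k$ is bounded and $\sigma_k\to\infty$.

(ii) If $\liminf_k\sigma_k/R_k>0$ and the run does not collapse, then $\rho_k=\Theta(\log^2k)$ along $\mathcal N$.

The condition on $\sigma_k/R_k$ in (ii) is automatic when $K\le3$.

*Proof.* Suppose that $\liminf_k\sigma_k>0$, so that $\mathcal V$ is eventually moderate. Multiply (10) by $a_j/S_j$ and sum from a large index. By (12) and $\mathcal V\le0$, the partial sums of $a_j\dot{\mathcal V}_j$ are bounded above. Since $\sum_ja_j/S_j=\infty$, we get

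$$(K-1)(\gamma_*^2-\gamma^2)\le\sqrt2\,\liminf_{N\to\infty}\frac{\sum_{j\le N}(a_j/S_j)\,T_j/\sigma_j}{\sum_{j\le N}a_j/S_j}. \tag{15}$$

By (13) and Cauchy–Schwarz, the same weighted average of $\zeta_j$ tends to zero.

In case (i), $\sigma_k\to\infty$ because $\rho\ge1$. By (5), $T/\sigma\le\Lambda\sqrt{\rho G}/\sigma=o(1+\zeta)$. So (15) gives $\gamma=\gamma_*$, and Lemma 2 applies.

In case (ii), (11) gives $S\dot{\mathcal V}=O(\zeta)$, which tends to zero along $\mathcal N$. Since $\gamma<\gamma_*$, inequality (10) gives $T\ge\sigma/M\ge R/M$ at all large $k\in\mathcal N$. Now use (5) and Theorem 1.

For $K=2$ we have $\sigma=R$. For $K=3$, every accumulation point of $(W/R,(z_i))$ has margin $\gamma>0$. A classifier of rank one can give a strictly largest score to at most two classes, so every such point has rank two. ∎

To identify the limit of $\rho$, define

$$q_i^*=\begin{cases}1/n,&K=2,\\ 1/(Kn_{y_i}),&K\ge3,\end{cases}\qquad \rho_*=n(K-1)\sum_i(q_i^*)^2=\begin{cases}1,&K=2,\\ \dfrac{K-1}{K^2}\displaystyle\sum_y\frac n{n_y},&K\ge3.\end{cases}$$

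For balanced classes, $\rho_*=K-1$. The next lemma is proved in Appendix B.

**Lemma 5 (Estimates near collapse).** Fix $\Lambda$, and consider points with $\theta\in\Theta_\Lambda$, $\lambda(\theta)\ge1/\Lambda$ and $f$ small. Put $\omega=1/R+\Delta+\zeta$.

(a) We have $T\le M\|g\|$. Uniformly as $\omega\to0$,

$$q_i\to q_i^*,\qquad r_i\to\tfrac K{K-1}\Pi e_{y_i},\qquad \rho\to\rho_*.$$

(b) If $\omega$ is small enough, then $\dot G\le M/R$.

**Theorem 3 (The $K-1$ law).** Almost surely on the event

$$\mathcal E\cap\{\liminf_k\lambda(\theta_k)>0\}\cap\{\liminf_k\sigma_k>0\},$$

the run collapses, and

$$\lim_{k\to\infty}\rho_k=\rho_*,\qquad \lim_{k\to\infty}\eta kf(x_k)=\frac{(K-1)^2}K .$$

The condition on $\sigma_k$ concerns the unnormalized classifier, whose norm diverges. It is automatic for $K\le3$.

*Proof.* The definition of $\lambda$ and (4) give $T\le M\|g\|\le M\zeta$. So the right side of (15) is zero. Hence $\gamma=\gamma_*$, and the run collapses.

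We claim that $\zeta_j\to0$. By (13), $\liminf_j\zeta_j=0$. Suppose that $\zeta_j>2\epsilon$ infinitely often, where $\epsilon>0$ is small. Then there are arbitrarily large $l<j$ with

$$\zeta_l\le\epsilon,\qquad \epsilon<\zeta_u\le2\epsilon\quad(l<u<j),\qquad \zeta_j>2\epsilon .$$

Lemma 5(b) applies for $l\le u<j$. Summing (12) for $G$ gives

$$3\epsilon^2+\beta_j^2-\beta_l^2\le G_j-G_l\le Ma_l+\frac M{\epsilon^2}\sum_{l<u<j}\frac{a_u\zeta_u^2}{R_u}+\sum_{l\le u<j}\mathrm{err}_u(G). \tag{16}$$

As $l\to\infty$, the left side tends to $3\epsilon^2$ and the right side tends to zero. This contradiction proves the claim.

Lemma 5(a) now gives $\rho_k\to\rho_*$. Also $G_j\to\gamma_*^2$ and $a_j\to0$. Hence the first sum in (14) tends to $\int_0^\infty e^{-\gamma_*^2s}ds=(K-1)^2/K$. ∎

**Remark 1.** Collapse alone does not determine the limit. The vector $t_i$ in (4) carries the diverging factor $R$, and $q_i$ is sensitive to changes of order $1/R$ in the features. For example, an exactly collapsed point gives all samples equal loss. When $K\ge3$, SGD instead gives all *classes* asymptotically equal total loss.

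The hypotheses of Theorem 3 concern the whole trajectory. The next theorem, proved in Appendix C, derives them from a condition at one parameter value.

**Theorem 4 (Validity of the hypotheses).** Suppose that some collapsed $\theta^\circ$ has $\lambda(\theta^\circ)>0$. For every $\eta>0$ and $\epsilon>0$, there is a nonempty open set of initial points from each of which, with probability at least $1-\epsilon$, the event in Theorem 3 occurs and $\theta_k$ converges.

**Example: a wide last hidden layer.** Let $z_i=U\psi_i/\|U\psi_i\|$, where the matrix $U$ is trainable and $\psi_i$ is the output of any smooth trainable network. Suppose that $p\ge K-1$ and that $\psi_1,\dots,\psi_n$ are linearly independent at one parameter value. The vectors $U\psi_i$ can then be prescribed freely, so Theorem 4 applies.

**Example: a network that cannot collapse.** Let $K=p=2$ and

$$z_i(\theta)=\pm\big(\cos(\theta+c_i),\sin(\theta+c_i)\big),\qquad\theta\in\mathbb R.$$

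The sign is $+$ for class 1, and the $c_i\in(-\pi/2,\pi/2)$ are not all equal. Start at $\theta=0$ and $w_1=-w_2=(R_0,0)$. By (9) and Lemma 4, $\mathbb P(\mathcal E)\to1$ as $R_0\to\infty$. Collapse is impossible, so $\rho_k=\Theta(\log^2k)$ along $\mathcal N$, although the loss tends to zero.

**Corollary 1 (Dichotomy).** Suppose that $\lambda>0$ at every collapsed $\theta$. Consider runs in $\mathcal E$ for which $\theta_k$ stays in a compact subset of $\Theta$ and, if $K\ge4$, $\liminf_k\sigma_k/R_k>0$. Almost surely, exactly one of the following holds:

1. The run collapses and $\rho_k\to\rho_*$.
2. The run does not collapse, and $\rho_k=\Theta(\log^2k)$ on a set of logarithmic density one.

*Proof.* If the run collapses, every accumulation point of $\theta_k$ is collapsed. Then $\liminf_k\lambda(\theta_k)>0$, and Theorem 3 applies. Otherwise use Theorem 2(ii). ∎

**Corollary 2 (Sampling-specific ES constants).** Almost surely on $\mathcal E$, any nonnegative $(A_k,B_k,C_k)$ that give equality in (1) at $x_k$ satisfy

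$$A_k=O\Big(\frac{\log^2k}k\Big),\qquad B_k=O(\log^2k),\qquad C_k=O\Big(\frac{\log^2k}{k^2}\Big).$$

On the event in Theorem 3, for the schemes in Proposition 1, equality holds with $A_k=C_k=0$ and a convergent $B_k$. Its limit is obtained by putting $\rho=\rho_*$ in that proposition, which gives Table 1.

*Proof.* Here $f^\star=0$ and $\mathbb E_v\|\nabla f_v\|^2=O(f^2R^2)$. Also $\|\nabla f\|^2=f^2G\ge f^2/M$ and $f(x_k)=O(1/k)$. The claims follow from Theorems 1 and 3. ∎

## 4 Comparison with the Empirical Observations

For smooth normalized networks, the results give counterparts of the three observations in [7].

- The coefficients $A$ and $C$ must decay in any exact fit.
- In the overparameterized case, $B$ converges to a value fixed by the class proportions and the sampling scheme.
- In the same case, all sampling schemes, including random reshuffling, have the same leading term of the loss.

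For balanced classes, the simple noise scale tends to $K-2$. In binary classification, the stochastic gradient becomes asymptotically exact in relative terms.

The experiment in [7] uses ReLU activations, batch normalization and data augmentation. It is outside our model, and we do not predict its numerical plateau. We also exclude trainable normalization gains and classifier biases. We do not prove that SGD reaches $\mathcal E$ from a standard random initialization.

## 5 Related Work

The monotonicity (9) adapts the smoothed-margin argument of Lyu and Li [10] for homogeneous networks; see also Ji and Telgarsky [6]. Constant-step SGD was analyzed for separable linear models by Nacson et al. [12], and for two-layer networks with large steps by Emmanouilidis et al. [2]. Schechtman and Schreuder [14] treat homogeneous networks on an event of positive normalized margin, which suggested Definition 1. Cai et al. [1] treat nearly homogeneous networks and note that normalization layers fall outside their definition.

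Optimality of the simplex, as in Lemma 2, is known. The closest work is that of Kunin et al. [9], who show that the global optimum of the margin problem for a sufficiently expressive layer-normalized network is collapsed. For freely chosen features, Yaras et al. [17] study the landscape under normalization, and Ji et al. [5] relate gradient flow to stationary points of a margin problem. Garrod et al. [3] prove collapse in a free-feature model from a special initialization. Jacot et al. [4] prove approximate collapse for wide networks with square loss and weight decay.

Theorem 3 concerns SGD on the network parameters, with cross-entropy and no regularization. The volume inequality is what excludes the non-global stationary configurations. We know of no earlier result that identifies the limiting strong growth ratio of a deep network or deduces collapse from a bound on gradient noise.

## 6 Conclusions

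For normalized classifiers, the late-phase ES constants are governed by the geometry of the features. Under the nondegeneracy conditions of Corollary 1 and with balanced classes, either SGD collapses and its strong growth ratio tends to $K-1$, or the ratio has order $\log^2k$ at most iterations. It remains open to find the limit when $K>p+1$, where no regular simplex fits, and to treat nonsmooth feature maps.

## Appendix A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The bounds on $\sum_iq_i$ follow from $u-u^2\le1-e^{-u}\le u$ and $f_i\le nf$. Let $H$ denote entropy. The definitions give

$$m_i=\sum_{y\ne y_i}P_{iy}h_{iy}=\phi_i+H(P_i),\qquad \phi_i=F-\log(nq_i)-f_i. \tag{17}$$

For $nf\le1$, this yields $S+1\le\phi_i\le m_i\le F-\log q_i+\log K$. Hence, for small $f$,

$$S\le(1-nf)(S+1)\le\sum_iq_im_i\le S+M.$$

Every $h_{iy}$ is at least $\phi_i$, so $\mu\ge S$. Choosing $i$ with $q_i\ge1/(2n)$ gives $\mu\le m_i\le S+M$.

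Inequality (7) follows from concavity, (3), and $\langle z_i,z-z_i\rangle=-\frac12\|z-z_i\|^2$. ∎

*Proof of Lemma 2.* The rows of $W$ sum to zero. For every $i$,

$$\mu\le\frac1{K-1}\sum_{y\ne y_i}h_{iy}=\frac K{K-1}\langle w_{y_i},z_i\rangle\le\frac K{K-1}\|w_{y_i}\|.$$

Every class is nonempty, and $\min_y\|w_y\|\le R/\sqrt K$. This proves the bound.

Equality holds exactly when all rows have norm $R/\sqrt K$, each $z_i$ points along $w_{y_i}$, and all margins are equal. This is collapse, and (8) follows. The last claim follows from continuity and the compactness of the set of pairs $(W/R,(z_i))$. ∎

## Appendix B Proof of Lemma 5

**(a)** By (4) and the definition of $\lambda$,

$$\sum_iq_i^2\|t_i\|^2\le\Lambda^2\|g\|^2. \tag{18}$$

Thus $T\le M\|g\|\le M\zeta$. Let $\bar W=W/R$ and $r_y^*=\frac K{K-1}\Pi e_y$. Lemma 2 and compactness give

$$\bar W\bar W^\top=\frac\Pi{K-1}+o(1),\qquad \bar Wz_i=\gamma_*\Pi e_{y_i}+o(1).$$

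Multiply (3) by $q_i\bar W/R$. Since $m_i\le\sqrt2R$, this shows that $q_ir_i$ is within $o(1)$ of a multiple of $\Pi e_{y_i}$. The $y_i$-th entry of $r_i$ is $1$, so

$$q_ir_i=q_ir^*_{y_i}+o(1). \tag{19}$$

Next, $\nabla_WF=\gamma_*\bar W+o(1)$. Multiply on the right by $\bar W^\top$, and put $Q_y=\sum_{i:y_i=y}q_i$. By (4) and (19),

$$\Pi\,\mathrm{diag}(KQ_y-1)\,\Pi=o(1).$$

Evaluating this quadratic form at $e_y-e_{y'}$ gives $(KQ_y-1)+(KQ_{y'}-1)=o(1)$ for all $y\ne y'$. For $K\ge3$, it follows that $Q_y\to1/K$.

Still assuming $K\ge3$, let $i$ have the largest loss in its class. Then $q_i$ is bounded below, so $t_i\to0$ by (18). For any sample $l$ of the same class, (7) gives $\phi_i\le\phi_l\le\phi_i+o(1)$. Thus $q_l/q_i\to1$, and $q_l\to q_l^*$.

For $K=2$, let $i$ have the largest loss overall. Since $\Phi_2(z)=\Phi_1(-z)$, the same argument applies to all samples $l$ and gives $q_l\to1/n$.

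In both cases all weights are bounded below. So $t_i\to0$ and $r_i\to r^*_{y_i}$ for every $i$. Since $G\to\gamma_*^2$, equation (4) gives

$$\rho\to\frac n{\gamma_*^2}\cdot\frac K{K-1}\sum_i(q_i^*)^2=\rho_* .$$

**(b)** Let primes denote derivatives at $s=0$ along the line $x+s\nabla F(x)$. Then $\dot G=2F''$, $\|W'\|\le\sqrt2$, $z_i'=J_ig$ and $\|z_i''\|\le\Lambda\|g\|^2$.

As a function of the margins, $F$ is almost concave. Indeed, with $\chi_i=\sum_{y\ne y_i}e^{-h_{iy}}$,

$$F=-\log\Big(\frac1n\sum_i\chi_i\Big)-\log\Big(1+\sum_i\frac{\chi_i}{\sum_l\chi_l}\Big[\frac{\log(1+\chi_i)}{\chi_i}-1\Big]\Big).$$

The first term is concave in the margins, and the second has Hessian $O(f)$. Since $h_{iy}'=O(R)$, the chain rule gives

$$F''\le MfR^2+\sum_iq_i\langle r_i,\,2W'z_i'+Wz_i''\rangle .$$

Normalization gives $\langle z_i,z_i''\rangle=-\|z_i'\|^2$. By (3) and (6),

$$\begin{aligned}F''&\le MfR^2+\sum_iq_i\big(4\|z_i'\|-S\|z_i'\|^2\big)+\Lambda T\|g\|^2\\ &\le MfR^2+\frac8S-\frac S2\sum_iq_i\|z_i'\|^2+\Lambda T\|g\|^2 .\end{aligned}$$

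By (18),

$$\|g\|^2=\sum_i\langle q_it_i,z_i'\rangle\le\Lambda\|g\|\Big(\sum_i\|z_i'\|^2\Big)^{1/2}.$$

The weights are bounded below, so $\|g\|^2\le M\sum_iq_i\|z_i'\|^2$. Since $T$ is bounded and $S$ is large, the negative term absorbs $\Lambda T\|g\|^2$. Hence $F''\le M/R$. ∎

## Appendix C Proof of Theorem 4

Choose $\Lambda$ and $\epsilon_0>0$ such that $\theta\in\Theta_\Lambda$ and $\lambda(\theta)\ge1/\Lambda$ whenever $\|\theta-\theta^\circ\|\le2\epsilon_0$. Steps 1–3 concern points in this ball with $\omega$ small. By Lemmas 2 and 5, these points satisfy $\sigma\ge R/M$ and $\|t_i\|\le MT\le M\|g\|$.

**Step 1: the margin deficit.** Let $X=(WW^\top)^+$, so that $R^2X$ is close to $(K-1)\Pi$. For each class $y$, the vector $r=Xe_y/X_{yy}$ has $y$-th entry $1$, negative other entries, and sum zero. For a sample $i$ of class $y$, the number $\langle r,Wz_i\rangle$ is thus an average of margins. Hence

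$$S\le\mu\le\|W^\top r\|=1/\|W^+e_y\|.$$

Summing over $y$ gives

$$R^2\|W^+\|^2-(K-1)^2\le\frac K{\Gamma^2}-\frac K{\gamma_*^2}\le M\Delta.$$

Lemma 3 now gives $\Delta\le M(\zeta\sqrt\Delta+1/R)$, and therefore

$$\Delta\le M(\zeta^2+1/R). \tag{20}$$

**Step 2: the best features for a given classifier.** Let $\hat z_i$ maximize $\Phi_{y_i}$ on the unit sphere. Hats denote quantities evaluated at these features, so $\hat t_i=0$. Put $E=\hat F(W)-F(x)\ge0$.

By (7) at $\hat z_i$, the maximizer is unique and the Hessian on the sphere is at most $-S$. By the implicit function theorem, $\hat z_i$ is smooth in $W$, with derivative $O(R/S)$. Since $\hat t_i=0$, we have $\nabla\hat F=\sum_i\hat q_i\hat r_i\hat z_i^\top$. The first two derivatives of $E$ are therefore $O(R^2)$.

Applying (7) at both $z_i$ and $\hat z_i$ gives

$$\frac S2\|z_i-\hat z_i\|^2\le\hat\phi_i-\phi_i\le\frac{\|t_i\|^2}{2S}.$$

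The quantities $F$ and $q_i$ are Lipschitz functions of $(\phi_1,\dots,\phi_n)$. Thus

$$\|z_i-\hat z_i\|\le MT/R,\qquad E+|q_i-\hat q_i|\le MT^2/R .$$

By (3),

$$(R/m_i)\,r_i=R(W^+)^\top(z_i+t_i/m_i).$$

This vector differs from its hatted version by $O(T/R)$, and its $y_i$-th entry is $R/m_i\ge1/\sqrt2$. Dividing by that entry gives $\|r_i-\hat r_i\|\le MT/R$. Entropy is Lipschitz near the uniform distribution, so (17) gives $|m_i-\hat m_i|\le MT/R$. Consequently,

$$\|\nabla_WE\|\le\frac{MT}R,\qquad |\langle\nabla_WE,W\rangle|=\Big|\sum_i(\hat q_i\hat m_i-q_im_i)\Big|\le M\Big(T^2+\frac TR\Big).$$

Split $\nabla_WF$ into $\beta W/R$ and a remainder of norm at most $\zeta$. Since $\nabla_\theta E=-g$ and $T\le M\|g\|$,

$$\dot E\le-\|g\|^2+\frac{MT\zeta}R+\frac MR\Big(T^2+\frac TR\Big)\le-\frac12\|g\|^2+\frac{M\zeta^2}{R^2}+\frac M{R^4}. \tag{21}$$

**Step 3: a bound on the motion of $\theta$.** Choose $\kappa\in(0,1/2]$ small. From (9), (20), (21) and $E\le M\|g\|^2/R$, we get

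$$\begin{aligned}(R^\kappa\Delta)^{\boldsymbol\cdot}&\le-\tfrac12R^{\kappa-1}\zeta^2+MR^{-1-\kappa},\\ (R^{1+\kappa}E)^{\boldsymbol\cdot}&\le-\tfrac14R^{1+\kappa}\|g\|^2+MR^{\kappa-1}\zeta^2+MR^{-1-\kappa},\\ (R^{-\kappa})^{\boldsymbol\cdot}&=-\kappa\beta R^{-1-\kappa}.\end{aligned}$$

For suitable $M_1,M_2>0$, the nonnegative moderate function

$$\mathcal L=R^{1+\kappa}E+M_1R^\kappa\Delta+M_2R^{-\kappa}$$

therefore satisfies

$$\dot{\mathcal L}\le-\tfrac14R^{1+\kappa}\|g\|^2-R^{-1-\kappa}\le-\|g\|. \tag{22}$$

Fix $\omega_0\in(0,\gamma_*/2)$ such that Lemma 5(b), (22) and $\sigma\ge R/M$ hold when $\omega\le3\omega_0$.

**Step 4: the initial points.** For large $R_0$, maximize $F$ over all unit features and all classifiers of norm $2R_0$. Comparison with a collapsed point shows that a maximizer has $\Delta=O(1/R_0)$.

By Lemma 2, after a common orthogonal transformation of features and classifier, its features tend to $(z_i(\theta^\circ))$ as $R_0\to\infty$. Since $\lambda(\theta^\circ)>0$, the feature map is a submersion at $\theta^\circ$. These features are therefore realized by parameters tending to $\theta^\circ$.

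The resulting point has $\zeta=E=0$. So it has an open neighborhood on which

$$R\ge R_0,\qquad \Delta\le M/R_0,\qquad \zeta\le\omega_0/2,\qquad \mathcal L\le MR_0^{-\kappa},\qquad \|\theta-\theta^\circ\|\le\epsilon_0/2 .$$

**Step 5: SGD does not leave.** Start in this neighborhood. Stop at the first block index $j$ at which $\Delta>\omega_0$, or $\zeta>\omega_0$, or $\|\theta-\theta^\circ\|>\epsilon_0$.

Apply Lemma 4, with $\delta=\gamma_*/2$, to $\Gamma$, $G$, $\mathcal L$ and the coordinates of $\theta$. With probability tending to one as $R_0\to\infty$, all their error sums up to the stopping time are at most $1/R_0$ in absolute value. On this event, (9) and (22) give, up to and including that time,

$$\Delta\le\frac M{R_0},\qquad \sum_{l<j}\frac{a_l\zeta_l^2}{R_l}\le\frac M{R_0},\qquad \sum_{l<j}a_l\|g_l\|\le MR_0^{-\kappa}.$$

For large $R_0$, the first bound excludes an exit through $\Delta$, and the third excludes an exit through $\theta$.

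Suppose the exit is through $\zeta$. Apply (16) with $\epsilon=\omega_0/2$, taking $l$ to be the last earlier index with $\zeta_l\le\omega_0/2$. Since $\beta=\gamma_*+O(1/R_0)$, the left side is $3\omega_0^2/4-O(1/R_0)$. The right side is $O(1/R_0)$, which is a contradiction.

Thus the run never stops. By Lemma 4(a), $R\to\infty$ and all intermediate iterates satisfy $\|\theta_k-\theta^\circ\|\le2\epsilon_0$. So the event in Theorem 3 occurs. Finally, $\theta_k$ converges because $\sum_ja_j\|g_j\|<\infty$ and its error series converge. ∎
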